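# THE COMPETITIVE RATIO OF POLYNOMIAL PRECONDITIONERS FOR CONJUGATE GRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johnson, Micchelli and Paul proved that the min–max polynomial preconditioner has the smallest condition number bound of its degree, and yet found that least squares polynomials sometimes converge faster. We ask how far a polynomial chosen from the spectral interval $[1/\kappa,1]$ alone can fall behind one of the same degree $d$ chosen for the particular matrix and right-hand side.

We work in exact arithmetic and allow every competitor which is positive on the interval and has condition number bound at most $\Gamma$, where $\Gamma\ge e^4$. For a class of Jacobi weights which includes those of Legendre and Chebyshev, and for tolerances $\varepsilon\ge1/\Gamma$, the least squares preconditioner needs on every system at most $O(\log\Gamma/\log\log\Gamma)$ times as many iterations as the best competitor. If in addition $2\le d\le\sqrt\kappa$, $\varepsilon\le1/2$ and $\Gamma\ge(\kappa/d^2)^2$, we determine up to a constant factor the smallest worst-case ratio that any fixed polynomial can have. Least squares attains it, whereas the ratio of the min–max polynomial is at least $\sqrt\kappa/(16d)$. We also show that the least squares preconditioner for the Chebyshev weight on $[0,1]$ never needs more than twice as many iterations as the unpreconditioned method.

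## 1. Introduction

Let $A$ be a symmetric positive definite matrix, scaled so that its spectrum lies in $[a,1]$ with $0<a<1$, and put $\kappa=1/a$. We consider the preconditioned conjugate gradient (PCG) algorithm for $Ax=b$, in exact arithmetic, with $M^{-1}=p(A)$ for a polynomial $p$. We identify the preconditioner with $s(\lambda)=\lambda p(\lambda)$. Following [9], let $Q_d$ be the set of real polynomials of degree at most $d$ which vanish at zero and are positive on $[a,1]$, and let

$$\operatorname{cond}(s)=\max_{[a,1]}s\Big/\min_{[a,1]}s .$$

By a *problem* we mean such a matrix together with an initial error $e_0\ne0$. It determines a probability measure $\mu$ on the spectrum by $\|f(A)e_0\|_A^2=\|e_0\|_A^2\int f^2d\mu$. Every finitely supported probability measure on $[a,1]$ arises in this way. Call a real polynomial a *residual polynomial* if it equals one at zero. The relative $A$-norm error $E_k(s)$ after $k$ steps of PCG satisfies

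$$E_k(s)^2=\min_S\int S(s(\lambda))^2\,d\mu(\lambda),\tag{1.1}$$

where $S$ runs over the residual polynomials of degree at most $k$. For $0<\varepsilon<1$, let $N_s=N_s(\varepsilon)$ be the least $k$ with $E_k(s)\le\varepsilon$. We write $N_{\rm CG}$ in the unpreconditioned case $s(\lambda)=\lambda$.

Johnson, Micchelli and Paul [9] showed that $\operatorname{cond}$ is minimized on $Q_d$ by a polynomial $q_*$ of Chebyshev type, the min–max preconditioner. They also reported that it is sometimes beaten by least squares polynomials, which flatten the spectrum better. Saad [11] developed the least squares method on an interval starting at zero, so that no lower eigenvalue estimate is needed. Ashby, Manteuffel and Otto [1] studied the eigenvalue distributions to which each of the two choices is suited, and Fischer and Freund [7] adapted the polynomial to an estimate of the distribution. More recently Bergamaschi and coauthors [3], [4] showed that $q_*$ can create a cluster of small eigenvalues, and modified it to keep the smallest eigenvalues in order. Examples in [5] show that a smaller condition number need not mean fewer iterations. We know of no earlier result which compares a fixed polynomial with its competitors on all problems, beyond what follows from the condition number and from counting degrees.

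We therefore ask how large $N_q/N_s$ can be when $q$ is fixed in advance and $s$ is chosen with full knowledge of the problem. For least squares polynomials $q$ with suitable Jacobi weights we prove

$$N_q(\varepsilon)\le C\,\frac{\log\Gamma}{\log\log\Gamma}\,N_s(\varepsilon)\qquad\text{whenever }\ \Gamma\ge\max\{e^4,\operatorname{cond}(s),1/\varepsilon\}.\tag{1.2}$$

This holds for every problem and every $s\in Q_d$, with $C$ depending only on the exponents of the weight.

For example, fix $\varepsilon\le 1/2$, let $d$ be about $\kappa^{1/3}$, and admit all $s$ with $\operatorname{cond}(s)\le\kappa$. Our results show that the worst ratio is then of order $\log\kappa/\log\log\kappa$ for least squares, that no fixed polynomial has a ratio of smaller order, and that the ratio for $q_*$ is at least of order $\kappa^{1/6}$.

In § 2 we define flatness and show that a flat preconditioner can imitate any linear factor at bounded cost. In § 3 we use Jensen's formula to imitate an entire competing iteration. In § 4 we prove that least squares preconditioners are flat, which gives (1.2). The min–max polynomial is treated in § 5, and the best possible ratio is found in § 6. The Appendix contains a sharp constant for the Chebyshev weight.

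## 2. Flat preconditioners

We first collect three known facts. Since $S\circ s$ is a residual polynomial, (1.1) gives

$$N_{\rm CG}\le d\,N_s,\qquad s\in Q_d.\tag{2.1}$$

The usual convergence bound [9, Theorem 1] gives

$$N_s\le1+\tfrac12\sqrt{\operatorname{cond}(s)}\,\log(2/\varepsilon).\tag{2.2}$$

Finally, [9, Theorem 3] and the inequality $\tanh dt\le d\tanh t$ give, for all $s\in Q_d$,

$$\operatorname{cond}(s)\ge\operatorname{cond}(q_*)=\coth^2\!\big(d\operatorname{artanh}\sqrt a\big)\ge K,\qquad K:=\kappa/d^2 .\tag{2.3}$$

Let $0<\gamma\le1$. We call a real polynomial $q$ of degree at most $d$ with $q(0)=0$ *$\gamma$-flat* if $R=1-q$ satisfies

$$|R|\le1\ \text{ on }[0,1],\qquad |R(\lambda)|\le(1+d^2\lambda)^{-\gamma}\ \text{ on }[a,1].\tag{2.4}$$

For $\gamma=1/2$ this is a multigrid smoothing condition of the kind studied by Lottes [10]. Since $t^\gamma\le1-\gamma(1-t)$, a $\gamma$-flat polynomial satisfies

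$$q(\lambda)\ge\frac{\gamma d^2\lambda}{1+d^2\lambda}\ \text{ on }[a,1],\qquad \operatorname{cond}(q)\le\frac{2(1+K)}{\gamma}.\tag{2.5}$$

In particular $q\in Q_d$.

We shall use the following observation twice. If $I\subset(0,\infty)$ is a closed interval, $z\neq0$ is complex, and $\theta$ is the point of $I$ nearest to $|z|$, then

$$|1-y/\theta|\le\big|1-y/|z|\big|\le|1-y/z|,\qquad y\in I.\tag{2.6}$$

The first inequality holds because $1/\theta$ lies between $1/y$ and $1/|z|$.

**LEMMA 1.** *Let $q$ be $\gamma$-flat and let $L=1+\lceil6/\gamma^2\rceil\le8/\gamma^2$. For every complex $z\ne0$ there is a residual polynomial $S_z$ of degree at most $L$ with*

$$|S_z(q(\lambda))|\le\big|1-\lambda/|z|\big|\le|1-\lambda/z|,\qquad a\le\lambda\le1 .$$

*Proof.* By (2.6) we may assume that $z=\theta\in[a,1]$. Markov's inequality, applied to $R$ and then to $R'$, gives $|q'|\le2d^2$ and $|q''|\le4d^4$ on $[0,1]$. Hence the divided difference $\Delta=q[0,\theta,\lambda]$ satisfies

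$$|\Delta|\le2d^4,\qquad \theta|\Delta|=\big|q[\theta,\lambda]-q[0,\lambda]\big|\le4d^2 .$$

Together with (2.5) this yields

$$|\Delta|\le\frac{6d^4}{1+d^2\theta}\le\frac{6d^2}{\gamma}\,q[0,\theta].$$

Now $q[\theta,\lambda]=q[0,\theta]+\lambda\Delta$, so

$$\Big|1-\frac{q(\lambda)}{q(\theta)}\Big|=\Big|1-\frac\lambda\theta\Big|\,\frac{|q[\theta,\lambda]|}{q[0,\theta]}\le\Big|1-\frac\lambda\theta\Big|\Big(1+\frac{6d^2\lambda}{\gamma}\Big)\le\Big|1-\frac\lambda\theta\Big|(1+d^2\lambda)^{6/\gamma}.$$

By (2.4), the polynomial $S_\theta(y)=(1-y/q(\theta))(1-y)^{L-1}$ has the required property. ∎

**THEOREM 1.** *If $q$ is $\gamma$-flat, then $N_q\le L\,N_{\rm CG}$ for every problem and every tolerance.*

*Proof.* Factor the residual polynomial of the unpreconditioned method as $\prod(1-\lambda/z_j)$, and use $S=\prod S_{z_j}$ in (1.1). ∎

Comparing two conjugate gradient processes by moving the zeros of a residual polynomial is a familiar device. It is used in [6] to show that a suitably scaled spectral preconditioner does not increase the error at any step.

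## 3. Imitation by the outer iteration

Theorem 1 spends $L$ outer steps on each zero. We now show that this is necessary only for the zeros close to the origin, and that a polynomial of moderate size on $[a,1]$ has few of these. Removing small eigenvalues by linear factors and then damping the growth of those factors is classical; see [2]. Here the factors are taken from the competing polynomial, and Jensen's formula controls both their number and their growth.

**THEOREM 2.** *Let $q$ be $\gamma$-flat, let $k\ge1$ be an integer and let $h\ge4$. Let $P$ be a residual polynomial of degree at most $kd$ with $|P|\le e^{kh}$ on $[a,1]$. Then there is a residual polynomial $S$ of degree at most $91\gamma^{-2}kh/\log h$ such that*

$$|S(q(\lambda))|\le\max\{|P(\lambda)|,\ e^{-kh}\},\qquad a\le\lambda\le1.$$

*Proof.* Put $B=kh/\log h>1$. Write $P(\lambda)=\prod(1-\lambda/z_j)$, $u_j=d^2|z_j|$ and $u=d^2\lambda$.

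If $d^2\le2h$, take $S=\prod S_{z_j}$. Its degree is at most $Lk\sqrt{2h}\le12\gamma^{-2}B$, because $\log h\le\sqrt h$. If $d^2a>h$, take $S(y)=(1-y)^{\lceil B/\gamma\rceil}$, for which $|S(q(\lambda))|\le h^{-B}=e^{-kh}$. We may therefore assume that $a\le h/d^2<1/2$.

Bernstein's inequality for the growth of a polynomial off an interval states that $|P(z)|\le e^{kd\,g(z)}\max_{[a,1]}|P|$, where $g\ge0$ is defined by

$$\cosh g(z)=\frac{|z-a|+|z-1|}{1-a}.$$

Thus $\sinh^2(g/2)\le(|z|+a)/(1-a)$. On the circle $|z|=r/d^2$, with $r\ge h$, it follows that $g\le4\sqrt r/d$. Since $P(0)=1$, Jensen's formula gives

$$J(r):=\sum_j\log^+\frac r{u_j}\le kh+4k\sqrt r,\qquad r\ge h.\tag{3.1}$$

Call $z_j$ *near* if $u_j\le2h$ and *far* otherwise. Each near zero contributes at least $\log(h/2)\ge\frac12\log h$ to $J(h^2)\le5kh$. Hence the number $\nu$ of near zeros is at most $10B$. For the far zeros we use the identity $1/u_j=\int_{u_j}^\infty r^{-2}\log(r/u_j)\,dr$ to obtain

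$$\sum_{\rm far}\frac1{u_j}\le\int_{2h}^\infty\frac{J(r)}{r^2}\,dr\le\frac k2+\frac{8k}{\sqrt{2h}}\le4k.\tag{3.2}$$

Define

$$S(y)=(1-y)^{\lceil10B/\gamma\rceil}\prod_{\rm near}S_{z_j}(y).$$

Its degree is at most $10BL+10B/\gamma+1\le91\gamma^{-2}B$. By (2.4) and Lemma 1,

$$|S(q(\lambda))|\le(1+u)^{-10B}\prod_{\rm near}|1-u/u_j|,\qquad a\le\lambda\le1.\tag{3.3}$$

Suppose first that $u\le h$. For a far zero we have $u/u_j\le1/2$, so $|1-\lambda/z_j|\ge e^{-2u/u_j}$. Also $u\le h\log(1+u)/\log(1+h)$ by concavity. Hence (3.2) gives

$$\prod_{\rm far}|1-\lambda/z_j|\ge e^{-8ku}\ge(1+u)^{-8B},$$

and the right side of (3.3) is at most $|P(\lambda)|$.

Suppose next that $u>h$. Then $|1-u/u_j|\le(u/h)\max\{1,h/u_j\}$, and $J(h)\le3kh$ by (3.1). Since $\nu\le10B$, the right side of (3.3) is at most

$$u^{-10B}(u/h)^\nu e^{J(h)}\le h^{-10B}e^{3kh}=e^{-7kh}.\qquad∎$$

**THEOREM 3.** *Let $q$ be $\gamma$-flat and let $s\in Q_d$. For any problem and any $0<\varepsilon<1$, put $k=N_s(\varepsilon)$ and let*

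$$h\ge\max\{4,\ \log\operatorname{cond}(s)+k^{-1}\log(1/\varepsilon)\}.$$

*Then*

$$N_q(\varepsilon)\le\frac{100}{\gamma^2}\,\frac h{\log h}\,N_s(\varepsilon).$$

*Proof.* Put $c=\operatorname{cond}(s)$, and let $S_0$ attain the minimum in (1.1). By (2.6) we may assume that its zeros lie in the interval $s([a,1])$. Then $P=S_0\circ s$ has degree at most $kd$, and $|P|\le c^k\le e^{kh}$ on $[a,1]$. Moreover $\int P^2d\mu\le\varepsilon^2$ and $e^{-kh}\le\varepsilon/c$. The polynomial $S$ of Theorem 2 therefore satisfies

$$\int S(q)^2d\mu\le\varepsilon^2(1+c^{-2})\le\varepsilon^2(1+d^2a),$$

where we used $c\ge\max\{1,K\}$ from (2.3). Multiplying $S(y)$ by $(1-y)^{\lceil1/\gamma\rceil}$ divides the integral by at least $(1+d^2a)^2$. The resulting degree is at most $100\gamma^{-2}kh/\log h$. ∎

Theorem 2 does not require $P$ to be a composition. Suppose, for instance, that the unpreconditioned method reaches a tolerance $\varepsilon\le1/2$ in $n$ steps, with a residual polynomial bounded by $H\ge1$ on $[a,1]$. Taking $k=\lceil n/d\rceil$ and $h=4+k^{-1}\log(H/\varepsilon)$, we obtain

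$$N_q(\sqrt2\,\varepsilon)\le91\gamma^{-2}\big(4\lceil n/d\rceil+\log(H/\varepsilon)\big).\tag{3.4}$$

By (2.1), no member of $Q_d$ reaches $\varepsilon$ in fewer than $n/d$ steps. Apart from constant factors in the count and the tolerance, a flat preconditioner thus delivers the full $d$-fold reduction in outer steps as long as $d\le n/\log(H/\varepsilon)$.

## 4. Least squares preconditioners

Let $0\le a_0\le a$. Among the polynomials of degree at most $d$ which vanish at zero, the least squares polynomial $q$ minimizes

$$\int_{a_0}^1(1-q(\lambda))^2(1-\lambda)^\alpha(\lambda-a_0)^\beta\,d\lambda .\tag{4.1}$$

The choice $a_0=a$ is that of [9], and $a_0=0$ is that of [11]. We assume $\beta\ge\alpha\ge-\frac12$. (The inequality between $\alpha$ and $\beta$ is printed the other way in [9]. The present order puts the maximum of the orthogonal polynomials at the left endpoint, as Theorem 4 of that paper requires.)

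For $\alpha=\beta=-\frac12$ and $a_0=0$ we denote the minimizer by $q_C$. Its residual polynomial is the Dirichlet kernel

$$D_d(\lambda)=\frac{\sin n\varphi}{n\sin\varphi},\qquad\lambda=\sin^2\varphi,\quad n=2d+1 ,$$

and it satisfies

$$D_d(\lambda)^2\le(1+d^2\lambda)^{-1},\qquad0\le\lambda\le1;\tag{4.2}$$

compare [10]. Indeed, for $\lambda\ge4/n^2$ we have $D_d^2\le1/(n^2\lambda)\le1/(1+d^2\lambda)$. Smaller $\lambda$ lie to the left of all the zeros, which are real. There $0\le D_d(\lambda)\le\exp(\lambda D_d'(0))$, with $D_d'(0)=-\frac23d(d+1)$, and (4.2) follows again. Thus $q_C$ is $\frac12$-flat. In the general case the main point is uniformity in $a_0$.

**THEOREM 4.** *Let $\beta\ge\alpha\ge-\frac12$. There is a $\gamma>0$, depending only on $\alpha$ and $\beta$, such that the minimizer of (4.1) is $\gamma$-flat for all $d\ge1$ and $0\le a_0\le a<1$.*

*Proof.* Constants $C,C_1$ depend only on $\alpha$ and $\beta$. Put

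$$t=\frac{\lambda-a_0}{1-a_0},\qquad\sigma=\frac{a_0}{1-a_0},$$

so that $\lambda=0$ corresponds to $t=-\sigma$. Let

$$r_j(t)={}_2F_1(-j,j+\alpha+\beta+1;\beta+1;t),\qquad v_j(t)={}_2F_1(-j,j+\alpha+\beta+2;\beta+2;t).$$

These are the Jacobi polynomials $P_j^{(\beta,\alpha)}(1-2t)$ and $P_j^{(\beta+1,\alpha)}(1-2t)$, normalized to equal one at $t=0$. Let $m_j^{-1}=\int_0^1r_j^2\,t^\beta(1-t)^\alpha dt$ and $M_j=m_0+\dots+m_j$.

We use the following facts from [12, (4.3.3), (4.5.3), Theorems 7.32.1 and 7.32.2]. The number $M_j$ lies between two positive constant multiples of $(j+1)^{2\beta+2}$, the identity $\sum_{i\le j}m_ir_i=M_jv_j$ holds, and

$$|r_j(t)|\le1,\qquad|v_j(t)|\le C(1+j^2t)^{-1/2},\qquad0\le t\le1.\tag{4.3}$$

We also need that for every $T>0$ there is an $\eta>0$, independent of $d$, with

$$|v_d(t)|\le1-\eta d^2t\qquad\text{if }0\le t\le1\text{ and }d^2t\le T.\tag{4.4}$$

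To see this, consider the polynomials $f_d(\tau)=(1-v_d(\tau/d^2)^2)/\tau$. We have $f_d(0)>0$ because $v_d'(0)<0$. For $0<t\le1$, the value $v_d(t)$ is a convex combination, with positive weights, of numbers in $[-1,1]$ which include $r_0=1$ and $r_1(t)<1$. So $f_d>0$ on $[0,d^2]$.

As $d\to\infty$, $v_d(\tau/d^2)$ tends to $F(\tau)={}_0F_1(;\beta+2;-\tau)$ locally uniformly in the complex plane [12, Theorem 8.1.1]. By Poisson's integral, $F(\tau)$ is the average of $\cos(2\xi\sqrt\tau)$ against a positive probability density on $-1<\xi<1$. Hence $F'(0)<0$ and $|F(\tau)|<1$ for $\tau>0$. Thus $f_d$ tends uniformly on $[0,T]$ to a positive continuous function, and (4.4) follows.

Now put $g_j=r_j(-\sigma)$. The kernel formula in [9, proof of Theorem 4] reads

$$R(\lambda)=\frac{\sum_{j=0}^dm_jg_jr_j(t)}{\sum_{j=0}^dm_jg_j^2}.\tag{4.5}$$

The series for $g_j$ in powers of $\sigma$ has nonnegative coefficients which are nondecreasing in $j$. Therefore $1=g_0\le g_1\le\cdots$, and $1\le r_j(t)\le g_j$ for $-\sigma\le t\le0$. In particular $0<R\le1$ on $[0,a_0]$. It remains to prove the second bound in (2.4) on all of $[a_0,1]$, that is, for $0\le t\le1$.

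Let

$$U=v_d(-\sigma)=M_d^{-1}\sum_{j\le d} m_jg_j\ \ge\ 1+\frac{d^2\sigma}{\beta+2}.$$

By the Cauchy–Schwarz inequality, the denominator of (4.5) is at least $M_dU^2$. Writing $g_j=1+(g_j-1)$ in the numerator and using (4.3), we find

$$|R(\lambda)|\le\frac{|v_d(t)|+U-1}{U^2}\le\min\Big\{\frac1U,\ \frac{1+|v_d(t)|}2\Big\}.\tag{4.6}$$

The last bound follows by considering $U\ge2$ and $U\le2$ separately.

Next, summation by parts bounds the modulus of the numerator by $2g_d\max_{j\le d}M_j|v_j(t)|$. We have

$$\frac{1+d^2t}{1+j^2t}\le\frac{4(d+1)^2}{(j+1)^2}$$

and $2\beta+2\ge1$, so by (4.3) this maximum is at most $CM_d(1+d^2t)^{-1/2}$.

To bound $g_d$, compare the series for $g_d$ and $U$ term by term, using $(\beta+2)_l/(\beta+1)_l\le1+2l$. This gives $g_d\le U+2\sigma\,\partial_\sigma U$. Since $U=\prod(1+\sigma/t_i)$, where the $t_i>0$ are the zeros of $v_d$, we have $\sigma\,\partial_\sigma U\le U\log U$. Hence $g_d\le2U^2$, and

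$$|R(\lambda)|\le C(1+d^2t)^{-1/2}.\tag{4.7}$$

Put $u=d^2\lambda$. Since $t\le\lambda\le\sigma+t$, either $\sigma\ge\lambda/2$ or $\lambda/2\le t\le\lambda$. In the first case (4.6) gives

$$|R(\lambda)|\le\Big(1+\frac u{2\beta+4}\Big)^{-1}.\tag{4.8}$$

With (4.7) for the second case, we get $|R|\le C_1(1+u)^{-1/2}$ throughout. Thus $|R|\le(1+u)^{-1/4}$ for $u\ge T:=C_1^4$.

For $u\le T$, use (4.8) in the first case, and (4.6) with (4.4) in the second. They give $|R|\le1-\eta_1u\le(1+u)^{-\eta_1}$, where $\eta_1=\min\{\eta/4,\ 1/(2\beta+4+T)\}$. The theorem follows with $\gamma=\min\{\frac14,\eta_1\}$. ∎

Theorems 3 and 4, with $h=2\log\Gamma$, prove (1.2).

## 5. Min–max preconditioners

Taking $s=q_*$ in (1.2) limits how much least squares can lose to the min–max polynomial. We now show that the loss in the other direction can be far larger. The mechanism is the one observed in [3], [4]: $q_*$ sends some large eigenvalues to the bottom of the spectrum. We need the known sharpness of the Chebyshev bound (see [8]) in the following form.

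**LEMMA 2.** *Let $q\in Q_d$ and $\omega>0$, and let $I\subset[a,1]$ be a closed interval on which $\max q/\min q\ge\coth^2\omega$. For each $k\ge1$ there is a probability measure on $k+1$ points of $I$ for which $E_k(q)>e^{-2k\omega}$.*

*Proof.* Let $q(I)=[v,V]$. Let $y_0,\dots,y_k$ be the extreme points of the Chebyshev polynomial $T_k$ transplanted to $[v,V]$, and let $l_i$ be their Lagrange polynomials. The signs of the $l_i(0)$ alternate, so

$$Z:=\sum|l_i(0)|=T_k\Big(\frac{V+v}{V-v}\Big)\le T_k(\cosh2\omega)<e^{2k\omega}.$$

Place mass $|l_i(0)|/Z$ at a point of $I$ where $q=y_i$. Every residual polynomial $S$ of degree at most $k$ then satisfies $1=\sum l_i(0)S(y_i)\le Z\big(\int S(q)^2d\mu\big)^{1/2}$. ∎

From now on we write

$$W=\frac{\sqrt\kappa}{d}\log\frac1\varepsilon .$$

**THEOREM 5.** *Let $2\le d\le\sqrt\kappa$ and $\varepsilon\le\frac12$. There is a problem for which $N_{q_*}>W/4$, while $N_{q_C}$ and $N_{\rm CG}$ are both at most $4\log(1/\varepsilon)$.*

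*Proof.* The polynomial $1-q_*$ is a multiple of $T_d$ transplanted to $[a,1]$. For $d\ge2$, $T_d$ maps $[0,1]$ onto $[-1,1]$. Hence $q_*$ takes all its values already on $I=[\frac12,1]$. By (2.3), Lemma 2 applies with $\omega=d\operatorname{artanh}\sqrt a$, and $\omega\le2d\sqrt a$ because $a\le\frac14$.

With $k=\lfloor W/4\rfloor$ we obtain $E_k(q_*)>\varepsilon$, so $N_{q_*}>W/4$. (If $k=0$, any measure on $I$ will do.) On $I$ both $|1-\lambda|$ and $|D_d|$ are at most $3^{-1/2}$. The other two counts are therefore at most $1+2\log(1/\varepsilon)/\log3\le4\log(1/\varepsilon)$. ∎

Here and in the next section one may add the eigenvalues $a$ and $1$ with zero mass, so that $[a,1]$ is the exact spectral interval.

## 6. The best possible ratio

For given $\kappa$, $d$, $\varepsilon$ and $\Gamma$, define the *competitive ratio* of $q\in Q_d$ by

$$\rho(q)=\sup\frac{N_q(\varepsilon)}{N_s(\varepsilon)} .$$

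The supremum is over all problems with spectrum in $[a,1]$ and all $s\in Q_d$ with $\operatorname{cond}(s)\le\Gamma$. No bound is imposed on $\operatorname{cond}(q)$.

**THEOREM 6.** *Let $2\le d\le\sqrt\kappa$, $\varepsilon\le\frac12$ and $\Gamma\ge\max\{e^4,\ (\kappa/d^2)^2,\ 1/\varepsilon\}$. Put*

$$\rho_0=\min\Big\{d,\ \ \frac{\sqrt\kappa}d\log\frac1\varepsilon,\ \ \frac{\log\Gamma}{\log\log\Gamma}\Big\}.$$

(a) *Every $q\in Q_d$ has $\rho(q)\ge\rho_0/30$.*

(b) *Every $\gamma$-flat $q$, and in particular every least squares polynomial of Theorem 4, has $\rho(q)\le200\gamma^{-2}\rho_0$.*

(c) *The min–max polynomial has $\rho(q_*)\ge\sqrt\kappa/(16d)$.*

*Proof.* Note that $1\le K\le\sqrt\Gamma$. By (2.5), $\operatorname{cond}(q_C)\le4(1+K)\le\max\{e^4,K^2\}$. So $q_C$ is an admissible competitor, and (c) follows from Theorem 5.

For (b) we combine three bounds. Theorem 1 and (2.1) give $\rho(q)\le8\gamma^{-2}d$. Since $N_s\ge1$ and $W\ge\log2$, (2.2) and (2.5) give $\rho(q)\le1+2\gamma^{-1/2}W\le4\gamma^{-2}W$. Theorem 3 with $h=2\log\Gamma$ gives $\rho(q)\le200\gamma^{-2}\log\Gamma/\log\log\Gamma$.

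For (a), put $\nu=\lfloor\rho_0/30\rfloor$. We show that $\rho(q)\ge\nu+1$. If $\nu=0$, a one-point measure suffices, so let $\nu\ge1$. Put

$$a'=\max\{a,(8\nu d)^{-2}\}\le\tfrac14 .$$

By (2.3) for the interval $I=[a',1]$, Lemma 2 applies to $q$ with $\omega=d\operatorname{artanh}\sqrt{a'}\le2d\sqrt{a'}$. Moreover,

$$2\nu\omega\le\max\{4\nu d\sqrt a,\ \tfrac12\}\le\log(1/\varepsilon),$$

because $\nu\le W/4$ and $\varepsilon\le\frac12$. We obtain a measure on points $\xi_0<\dots<\xi_\nu$ of $[a',1]$ for which $N_q\ge\nu+1$.

It remains to find an admissible $s$ which solves this problem in one step. Let $l=\lfloor d/(9\nu)\rfloor$. Since $\nu\le d/30$, we have $l\ge1$ and $l\ge d/(18\nu)$. Define $s=1-G$, where

$$G(\lambda)=\Big(1-\frac\lambda{\xi_0}\Big)\prod_{i=1}^\nu\Big(1-\frac\lambda{\xi_i}\Big)^2\cdot D_l(\lambda)^{2(2\nu+1)} .$$

The degree of $s$ is $(2\nu+1)(2l+1)\le9\nu l\le d$. Also $s(0)=0$, and $s(\xi_i)=1$ for every $i$.

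On $[\xi_0,1]$ we have $G\le0$. On $[0,\xi_0]$ we have $G\le D_l^2\le(1+l^2\lambda)^{-1}$ by (4.2). Hence $s\in Q_d$, $N_s=1$, and

$$\frac1{\min_{[a,1]}s}\le1+\frac1{l^2a}\le325\,\nu^2K .$$

For the maximum, note that $1/\xi_i\le64\nu^2d^2\le(12\nu)^4l^2$. By (4.2), each of the $2\nu+1$ linear factors of $G$, multiplied by $D_l^2$, is therefore at most $(12\nu)^4$ in modulus on $[0,1]$. Thus $\max s\le2(12\nu)^{12\nu}$, and

$$\operatorname{cond}(s)\le650\,\nu^2K(12\nu)^{12\nu}\le K(12\nu)^{15\nu}.$$

Finally, $30\nu\le\log\Gamma/\log\log\Gamma$ implies $12\nu\le\log\Gamma$ and hence $15\nu\log(12\nu)\le\frac12\log\Gamma$. So $\operatorname{cond}(s)\le K\sqrt\Gamma\le\Gamma$. ∎

Part (a) also shows why the competitor must be restricted. If $W\ge d$ and $\Gamma$ is large enough, every fixed polynomial has a ratio of at least $d/30$, while by (2.1) a ratio of at most $d$ is achieved with no preconditioning at all.

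## 7. Summary

For the least squares preconditioners with Jacobi exponents $\beta\ge\alpha\ge-\frac12$, we have established the following properties in exact arithmetic.

i) They never increase the number of outer iterations by more than a constant factor, which depends only on $\alpha$ and $\beta$.

ii) On every problem they are within a factor $O(\log\Gamma/\log\log\Gamma)$ of every $s\in Q_d$, where $\Gamma=\max\{e^4,\operatorname{cond}(s),1/\varepsilon\}$.

iii) In the range of Theorem 6, no fixed polynomial has a competitive ratio of smaller order, and the min–max polynomial has a ratio of at least $\sqrt\kappa/(16d)$.

iv) These properties hold with $a_0=0$, so no estimate of the smallest eigenvalue is required.

We have not determined the best ratio when $\Gamma<(\kappa/d^2)^2$ or $\varepsilon<1/\Gamma$. The constants in §§ 2–6 have not been optimized, and $\gamma$ is explicit only for $q_C$.

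## Appendix

For $q_C$, Theorem 1 gives the constant $25$. The best constant can be found directly.

**THEOREM 7.** *For every $d$, every problem and every tolerance, $N_{q_C}\le2N_{\rm CG}$. For each $d\ge2$, equality holds for some problem and tolerance.*

*Proof.* For $d=1$ the two methods coincide. Let $d\ge2$, $n=2d+1\ge5$, $q=q_C$ and $R=D_d$. We claim that

$$|R(\lambda)|\,|q[\theta,\lambda]|\le q(\theta)/\theta\qquad\text{for distinct }\theta,\lambda\in(0,1].\tag{A.1}$$

Given this, $S_\theta(y)=(1-y/q(\theta))(1-y)$ satisfies Lemma 1, and Theorem 1 holds with $L=2$.

Let $\xi=\sin^2(\pi/n)$ be the first zero of $R$. Since all the zeros are real, $q$ is concave on $[0,\xi]$ and increases there from $0$ to $1$. Between its first two zeros $R\le0$, and beyond the second $R\le1/(n\sin(2\pi/n))\le\frac14$. Hence $q\ge\frac34$ on $[\xi,1]$.

*Case 1: $\lambda,\theta\le\xi$.* Here $0\le q[\theta,\lambda]\le q(\theta)/\theta$ by concavity, and $|R|\le1$.

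*Case 2: $\lambda<\xi<\theta$.* Here $0\le R(\lambda)\le1-\lambda/\xi\le1-\lambda/\theta$ and $|q(\lambda)-q(\theta)|\le q(\theta)$. These give (A.1).

*Case 3: $\lambda,\theta\ge\xi$.* Write $\sqrt\lambda=t=\sin\varphi$ and $\sqrt\theta=\tau=\sin\psi$, with angles in $(0,\pi/2]$. Put $\chi=(\varphi+\psi)/2$ and $\delta=(\varphi-\psi)/2$. Since $n$ is odd and $\cos^2\chi\ge(1-t)/2$,

$$\Big|\frac{\sin n\varphi-\sin n\psi}{t-\tau}\Big|=\Big|\frac{\cos n\chi\,\sin n\delta}{\cos\chi\,\sin\delta}\Big|\le nY,\qquad Y=\min\Big\{n,\sqrt{\tfrac2{1-t}}\Big\}.$$

Therefore $|R(\lambda)-R(\theta)|\le|t-\tau|\,\big(Y/\tau+1/(nt\tau)\big)$. Using $|R(\lambda)|\le1/(nt)$ and $\tau/(t+\tau)\le1/(1+t)$, we get

$$\theta\,|R(\lambda)|\,|q[\theta,\lambda]|\le\frac1{1+t}\Big(\frac Y{nt}+\frac1{(nt)^2}\Big).$$

If $t\ge0.8$, the right side is at most $(1.25+1/16)/1.8<\frac34$. If $t\le0.8$, then $(1-t)(1+t)^2\ge0.648$, so $Y/(1+t)<1.76$. Also $nt\ge5\sin(\pi/5)>2.9$, so the right side is at most $1.76/2.9+1/2.9^2<\frac34$. As $q(\theta)\ge\frac34$, (A.1) follows.

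*Case 4: $\theta<\xi<\lambda$.* Now $q[\theta,\lambda]$ is a convex combination of $q[\theta,\xi]$ and $q[\xi,\lambda]$. The first lies in $[0,q(\theta)/\theta]$. For the second, Case 3 and concavity give $|R(\lambda)|\,|q[\xi,\lambda]|\le q(\xi)/\xi\le q(\theta)/\theta$. This completes the proof of (A.1).

For the case of equality, place equal masses at $1$ and $1-\eta$. As $\eta\to0$, the relative error after one step is $\eta/2+o(\eta)$ without preconditioning, and $\eta|q'(1)|/(2q(1))+o(\eta)$ with it. We have

$$|q'(1)|=\frac{n^2-1}{2n}>1+\frac1n\ge q(1),$$

so the second error is the larger for small $\eta$. Taking $\varepsilon$ equal to the first gives $N_{\rm CG}=1$ and $N_{q_C}=2$. ∎

## REFERENCES

[1] S. F. ASHBY, T. A. MANTEUFFEL AND J. S. OTTO, *A comparison of adaptive Chebyshev and least squares polynomial preconditioning for Hermitian positive definite linear systems*, SIAM J. Sci. Statist. Comput., 13 (1992), pp. 1–29.

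[2] O. AXELSSON AND G. LINDSKOG, *On the rate of convergence of the preconditioned conjugate gradient method*, Numer. Math., 48 (1986), pp. 499–523.

[3] L. BERGAMASCHI, M. FERRONATO, G. ISOTTON, C. JANNA AND A. MARTÍNEZ, *Parallel matrix-free polynomial preconditioners with application to flow simulations in discrete fracture networks*, arXiv:2208.01339, 2022.

[4] L. BERGAMASCHI AND A. MARTÍNEZ, *Parallel Newton–Chebyshev polynomial preconditioners for the conjugate gradient method*, arXiv:2008.01440, 2020.

[5] E. CARSON, J. LIESEN AND Z. STRAKOŠ, *Towards understanding CG and GMRES through examples*, arXiv:2211.00953, 2022.

[6] Y. DIOUANE, S. GÜROL, O. MOUHTAL AND D. ORBAN, *An efficient scaled spectral preconditioner for sequences of symmetric positive definite linear systems*, preprint, 2024.

[7] B. FISCHER AND R. W. FREUND, *On adaptive weighted polynomial preconditioning for Hermitian positive definite matrices*, SIAM J. Sci. Comput., 15 (1994), pp. 408–426.

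[8] A. GREENBAUM, *Comparison of splittings used with the conjugate gradient algorithm*, Numer. Math., 33 (1979), pp. 181–193.

[9] O. G. JOHNSON, C. A. MICCHELLI AND G. PAUL, *Polynomial preconditioners for conjugate gradient calculations*, SIAM J. Numer. Anal., 20 (1983), pp. 362–376.

[10] J. LOTTES, *Optimal polynomial smoothers for multigrid V-cycles*, arXiv:2202.08830, 2022.

[11] Y. SAAD, *Practical use of polynomial preconditionings for the conjugate gradient method*, SIAM J. Sci. Statist. Comput., 6 (1985), pp. 865–881.

[12] G. SZEGŐ, *Orthogonal Polynomials*, Colloquium Publications 23, 4th ed., American Mathematical Society, Providence, RI, 1975.
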